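\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ginit}{\gamma_{\mathrm{init}}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{Private Boosting is Robust and Efficient\\ up to a Sharp Threshold in H\"older Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One predictor trained on source data can give efficient estimates for many target
populations that were unknown at training time. We ask whether this remains possible when
the predictor must be differentially private. We consider bounded outcomes, a covariate
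density on $[0,1]^d$ that is bounded above and below, an $s$-H\"older regression function,
and targets whose density ratios (or Riesz representers) are $t$-H\"older. Let the privacy
parameter $\eps$ have order $n^{-a}$, $a\ge0$, and put
$\rho=\min\{1,\,(s+t)/d,\,(s+t)/(s+d/2)\}$. If $(1-a)\rho>1/2$, a near-linear-time procedure,
\emph{fine-to-coarse boosting}, releases one $\eps$-private predictor whose plug-in estimate
attains the non-private semiparametric efficiency bound for every target. If
$(1-a)\rho<1/2$, no private release of any form supports root-$n$ estimation of every target,
however it is post-processed. At a fixed privacy level the condition reads $s+t>d/2$, a
threshold that cannot be lowered even without privacy and for one known target. With a
shrinking budget, robustness can have a price: when $s+t>d/2$, a private estimator built for
one target stays efficient for all $a<1/2$.
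\end{abstract}

\section{Introduction}

Efficiency, distributional robustness and privacy each ask something different of an
estimator. An efficient estimator has the smallest asymptotic variance for one estimand. A
robust predictor has small bias over a whole class of estimands, including ones that nobody
has specified yet. A differentially private output is nearly insensitive to each individual
record. Bruns-Smith, Xie and Feller (2025) observed that the first two demands are
compatible. After a ridge boosting step on source data, one predictor can be plugged into
many estimands, and under suitable conditions each estimate is efficient. They motivate
robustness with a source hospital whose model is used at other hospitals, where privacy
concerns may prevent collecting data. In that setting the model itself leaves the source,
and it carries information about the patients on whom it was trained.

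This paper determines when one predictor can have all three properties. The question matters
because every target-specific analysis of the source data spends privacy budget, while a
predictor released once can be evaluated on any number of targets at no further cost. The
difficulty is that efficiency for rough targets can require a predictor with nearly as many
parameters as there are observations, and all of them must be perturbed.

We assume bounded outcomes and a covariate density on $[0,1]^d$ that is bounded above and
below, but need not be smooth. The regression function has H\"older smoothness $s$ and the
density ratios have smoothness $t$. The privacy parameter is $\eps=\eps_0n^{-a}$, with
$\eps_0>0$ and $a\ge0$ fixed. The answer is governed by
\begin{equation}\label{eq:rho}
\rho=\min\Big\{1,\ \frac{s+t}{d},\ \frac{s+t}{s+d/2}\Big\},
\end{equation}
and is summarized below. We do not settle the cases of equality.

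\begin{center}
\begin{tabular}{lll}
\toprule
The data holder & Efficient estimation is possible if & Root-$n$ estimation is impossible if\\
\midrule
does not know the target & $(1-a)\rho>1/2$ & $(1-a)\rho<1/2$\\
knows the target & $a<1/2$ and $s+t>d/2$ & $a>1/2$ or $s+t<d/2$\\
\bottomrule
\end{tabular}
\end{center}

Three conclusions follow within this model. First, at any fixed privacy level ($a=0$) the two
rows agree. One private predictor is then efficient for every target above the same
smoothness threshold that limits non-private, target-specific estimators. Second, for
shrinking budgets the rows differ unless $t\ge d/2$ and $s+t\ge d$. When $s=t=d/3$, for
example, the critical budget is $n^{-1/2}$ for a known target and $n^{-1/4}$ for an unknown
one. Privacy thus restores a trade-off between robustness and efficiency. Third, a predictor
is an optimal thing to release as far as this threshold is concerned. Our lower bound allows
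synthetic data, noisy sufficient statistics or any other private output, followed by any
analysis.

The main idea of the construction is to boost from the finest resolution to the coarsest.
Each step fits the residuals of the already privatized predictor on fresh data. It therefore
cancels the part of the earlier privacy noise that smooth targets can detect. For
practitioners, the result is a single release, consisting of a predictor and a small table,
from which each downstream analyst can compute an estimate and an asymptotically valid
confidence interval without further access to the source.

\paragraph{Paper organization.} Section~\ref{sec:setup} defines the targets and the three
requirements. Section~\ref{sec:upper} introduces fine-to-coarse boosting and shows that it
meets them. Section~\ref{sec:lower} proves that the threshold is sharp and compares it with
the case of a known target. Section~\ref{sec:conclusion} discusses limitations. All proofs
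are in the Appendix.

\subsection{Related literature}

\textbf{One predictor for many targets:} Multiaccuracy was introduced by H\'ebert-Johnson et
al.\ (2018) and Kim, Ghorbani and Zou (2019), and Kim et al.\ (2022) connected it to unknown
covariate shifts. Bickel and Ritov (2003) studied nonparametric estimates that can be plugged
into many functionals efficiently. Our starting point is Bruns-Smith, Xie and Feller (2025),
who join the two themes for Riesz representers in a ball of a reproducing kernel Hilbert
space (RKHS). They do not impose a privacy constraint.

\textbf{Efficiency under minimal smoothness:} Robins et al.\ (2009) showed that root-$n$
estimation of a mean missing at random requires $s+t\ge d/2$. Higher-order influence
functions attain efficiency when $s+t>d/2$ (Robins et al., 2008), and Liu et al.\ (2017) do so
for densities that are merely bounded above and below. Newey and Robins (2018) analyze series
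plug-in estimators, whose bias contains a product of approximation errors (Newey, 1994) and a
further term from inverting the sample Gram matrix. These estimators are not private. We
avoid the inversion with the least-mean-squares recursion of Widrow and Hoff (1960). Its
expectation is a truncated Neumann series, a device that also underlies higher-order influence
functions.

\textbf{Private estimation and private release:} Smith (2011) proved that a broad class of
asymptotically normal statistics can be privatized without changing their limit law, using
the subsample-and-aggregate method of Nissim, Raskhodnikova and Smith (2007). We use that
method within cells. Lebeda et al.\ (2025) give private estimators of the average treatment
effect, and Kormos and van der Vaart (2026) study rate-doubly-robust inference under local
privacy. Hall, Rinaldo and Wasserman (2013) and Cai, Chakraborty and Vuursteen (2024) release
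private function estimates. Multiscale noise is familiar from private query release and
synthetic data (Hay et al., 2010; Boedihardjo, Strohmer and Vershynin, 2024). There a query is
the average of a known function of the record. Here the relevant function involves a density
ratio that neither party knows. We are not aware of an earlier result on when one private
release is efficient for a nonparametric class of shifts.

Our main lower bound reduces the problem to detecting a correlation between vectors held by
two parties. It is related in spirit to McGregor et al.\ (2010) and to the strong
data-processing arguments of Hadar et al.\ (2019).

\section{Problem setup: Robustness, efficiency and privacy}\label{sec:setup}

\subsection{Notation}

A \emph{curator} holds $n$ independent records $(X_i,Y_i)\in[0,1]^d\times[-1,1]$ from a source
distribution $P$. We write $\gamma_0(x)=\E_P[Y\mid X=x]$ and $U_i=Y_i-\gamma_0(X_i)$, and we use
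$\langle f,g\rangle$ and $\|f\|$ for the inner product and norm of $L_2(P)$. The norm
$\|f\|_\infty$ is the essential supremum. A public initial predictor
$\ginit:[0,1]^d\to[-1,1]$ is given, and it may be zero.

Fix $C_0\ge2$. The H\"older ball $\mathcal C^s$ consists of the functions whose partial
derivatives of orders $0,\dots,k=\lceil s\rceil-1$ are bounded by $C_0$, and whose derivatives
of order $k$ are $(s-k)$-H\"older with constant $C_0$.

\subsection{Defining our estimation targets}

\begin{definition}[Target estimand]
A target is a finite signed measure $Q$ on $[0,1]^d$. We put $\theta_Q(f)=\int f\,dQ$, and the
estimand is $\theta_Q(\gamma_0)$. Its Riesz representer is $\alpha=dQ/dP$, the density of $Q$
with respect to the source law of $X$, so that $\theta_Q(f)=\langle\alpha,f\rangle$.
\end{definition}

\begin{assumption}[Model]\label{asm}
Under $P$, $X$ has a Lebesgue density $p$ with $C_0^{-1}\le p\le C_0$. Moreover
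$\gamma_0-\ginit\in\mathcal C^s$ and $\alpha\in\mathcal C^t$, where $s,t>0$.
\end{assumption}

We call such a pair $(P,Q)$ \emph{admissible}. An \emph{analyst} knows $Q$, but knows neither
$P$ nor $\alpha$.

\textbf{Example 1 (Mean under covariate shift):} Let $Q$ be the covariate distribution at a new
hospital, where the regression function is again $\gamma_0$. Then $\theta_Q(\gamma_0)$ is that
hospital's mean outcome, and $\alpha$ is the density ratio.

\textbf{Example 2 (Weighted average derivative):} Let $w$ be a smooth weight function that
vanishes on the boundary. Integration by parts gives
$\int w\,\partial_1\gamma_0\,dx=\theta_Q(\gamma_0)$ with $dQ=-\partial_1w\,dx$, so that
$\alpha=-\partial_1w/p$.

\subsection{Robustness: One predictor for all targets}

The curator computes a predictor $\hat\gamma$ without knowing $Q$, and the analyst reports the
plug-in estimate $\theta_Q(\hat\gamma)$. The worst error over all targets is the multiaccuracy
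error
\[
\mathrm{MAE}(\hat\gamma)=\sup_{\alpha\in\mathcal C^t}\big|\E_P[\alpha(X)\{Y-\hat\gamma(X)\}]\big|
=\sup_{\alpha\in\mathcal C^t}|\langle\alpha,\hat\gamma-\gamma_0\rangle| .
\]

\subsection{Efficiency: The non-private variance bound for each target}

The efficient influence function of $\theta_Q(\gamma_0)$ is $\alpha(X)\{Y-\gamma_0(X)\}$, and
the efficiency bound is $V^*=\E_P[\alpha(X)^2\operatorname{Var}(Y\mid X)]$ (Newey, 1994).

\begin{definition}[Efficiency for every target]\label{def:eff}
Estimates $\hat\theta_Q$ are efficient for every target if, for each $\kappa>0$,
\[
\sup_{(P,Q)\text{ admissible}}\ \Pr\Big(\sqrt n\,\Big|\hat\theta_Q-\theta_Q(\gamma_0)
-\frac1n\sum_{i=1}^n\alpha(X_i)U_i\Big|>\kappa\Big)\longrightarrow0 .
\]
\end{definition}

The supremum is outside the probability, so this is a guarantee for each target, with a rate
that does not depend on the target. All $o_P$ and $O_P$ statements below are uniform in this
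sense.

\subsection{Privacy: Protecting each source record}

\begin{definition}[Differential privacy; Dwork et al., 2006]
A randomized output $Z$ is $(\eps,\delta)$-private if
$\Pr(Z\in S\mid\mathcal D)\le e^{\eps}\Pr(Z\in S\mid\mathcal D')+\delta$ for every event $S$ and
all datasets $\mathcal D,\mathcal D'$ that differ in one record. It is $\eps$-private if this
holds with $\delta=0$.
\end{definition}

Our procedures satisfy the stronger notion, $\delta=0$. Our impossibility results allow any
$\delta\le1/n$.

\section{Private boosting simultaneously achieves robustness and efficiency}\label{sec:upper}

\subsection{Fine-to-coarse boosting}

\paragraph{Setup.} Put $\ell=\lceil\log n\rceil$, $L=\ell^2$ and $m=\lfloor n/\ell^2\rfloor$.
Level $j$ divides the cube into $K_j=2^{jd}$ dyadic cells. Fix an integer
$r\ge\max(s,t)-1$. Let $\phi$ be the vector of the $D$ monomials of degree at most $r$, divided
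by $\sqrt D$, so that $\|\phi(x)\|_2\le1$ on the cube. For a cell $c$, let $\phi_c$ be $\phi$
rescaled to $c$ and set to zero elsewhere. The $\phi_c$ at level $j$ span a space $V_j$ of
piecewise polynomials, and $V_{j-1}\subset V_j$.

We write $[f]$ for $f$ clipped to $[-2,2]$. Each occurrence of $\Lap(b)$ is an independent
Laplace variable of scale $b$, or a vector of them. The procedure uses levels $j_0\le J$ with
\begin{equation}\label{eq:levels}
j_0\ge\sqrt{\log n},\qquad K_J\le n\min(\eps,1)\,2^{-\sqrt{\log n}} .
\end{equation}
The \emph{default tuning} is $j_0=\lceil\sqrt{\log n}\,\rceil$, with $J$ the largest integer that
satisfies \eqref{eq:levels} and $2^{J(s+d/2)}\le n\eps$. We take $n$ large enough for all
groups below to be nonempty.

\paragraph{Estimator.} Split the records by index into one batch of size $m$ for each level
$j_0,\dots,J$, a variance batch of size $m$, and a main batch holding the remaining
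$n'=n-O(n/\ell)$ records. Start from $f_{J+1}=\ginit$.

\begin{enumerate}
\item \emph{Boosting steps.} For $j=J,J-1,\dots,j_0$, form $M_j=\lfloor m/(K_j\ell^3)\rfloor$
groups of $K_j\ell^3$ records from batch $j$, by index. For each group $k$ and each level-$j$
cell $c$, take the first $L$ records of the group that lie in $c$, or all of them if there are
fewer. Starting from $\beta=0$, apply to these records in turn the update
\[
\beta\leftarrow\beta+\phi_c(X_i)\big\{Y_i-[f_{j+1}](X_i)-\phi_c(X_i)^\top\beta\big\},
\]
and call the result $\beta_{kc}$. Set
\[
\tilde\beta_c=\frac1{M_j}\sum_k\beta_{kc}+\Lap\Big(\frac{12\sqrt D\,L}{M_j\eps}\Big),\qquad
f_j=f_{j+1}+\sum_c\phi_c^\top\tilde\beta_c .
\]
\item \emph{Final step.} Put $R_i=Y_i-[f_{j_0}](X_i)$ and $N_*=\lceil n/(\ell K_{j_0})\rceil$. For
each level-$j_0$ cell $c$, let $N_c$ be the number of main-batch records in $c$, and let $S_c$
be the sum of their $R_i$. Release
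\[
\hat\gamma=f_{j_0}+\sum_c\mathbf 1_c\Big\{\frac{S_c}{\max(N_c,N_*)}
+\Lap\Big(\frac{12}{N_*\eps}\Big)\Big\}.
\]
\item \emph{Variance table.} For each level-$j_0$ cell $c$, compute the number of
variance-batch records in $c$ and the sum of their $R_i^2$. Add $\Lap(20/\eps)$ to each, and
release the results $\tilde N_c$ and $\tilde T_c$.
\end{enumerate}

An analyst with target $Q$ reports $\theta_Q(\hat\gamma)$ and
$\hat V_Q=m\sum_cQ(c)^2\,\tilde T_c/\tilde N_c^2$. For fixed $d$ and $r$, the curator needs
$O(n\log n)$ arithmetic operations and at most $n$ evaluations of $\ginit$.

\subsection{Fine-to-coarse boosting is private and multiaccurate}

\begin{theorem}\label{thm:private}
The predictor and the variance table are jointly $\eps$-private. Suppose in addition that
Assumption~\ref{asm} holds, $\eps$ is fixed, $s+t>d/2$, and the default tuning is used. Then for
every $\kappa>0$, with probability tending to one,
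\[
\mathrm{MAE}(\hat\gamma)\le n^{-\min(t/d,\,1/2)+\kappa}.
\]
\end{theorem}

The privacy guarantee holds for every dataset and does not use Assumption~\ref{asm}. The second
statement covers targets chosen after seeing $\hat\gamma$. For a target fixed in advance we can
say much more.

\subsection{Fine-to-coarse boosting is semiparametrically efficient}

\subsubsection{Coarse steps remove the noise of fine steps}

Let $\Pi_j$ be the projection onto $V_j$ in $L_2(P)$, which the curator does not know. We show
that step $j$ acts on the current error $e$ as $e\mapsto(I-\Pi_j)e+\nu_j$, up to a negligible
term, where $\nu_j$ is centered noise. Up to logarithms, the privacy part of $\nu_j$ moves a
generic estimate by $\sqrt{K_j}/(n\eps)$. Smoothness of $\alpha$ does not reduce this by itself,
because the measure $dQ=\alpha p\,dx$ is as rough as $p$.

The next step, however, replaces $\nu_j$ by $(I-\Pi_{j-1})\nu_j$, and all later steps leave this
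function unchanged. Its effect on the estimate is
\[
\langle\alpha,(I-\Pi_{j-1})\nu_j\rangle=\langle(I-\Pi_{j-1})\alpha,\nu_j\rangle,
\]
which is smaller by a factor of order $2^{-jt}$. The same cancellation removes the sampling
noise of the small batches, so that only the main batch contributes to first order.

\begin{proposition}\label{prop:expansion}
Let Assumption~\ref{asm} and \eqref{eq:levels} hold, with $\eps\in(0,\infty]$, where $\eps=\infty$
means that no noise is added. Then $\|\hat\gamma-\gamma_0\|_\infty=o_P(1)$ and
\[
\theta_Q(\hat\gamma)-\theta_Q(\gamma_0)=\frac1n\sum_{i=1}^n\alpha(X_i)U_i+o_P(n^{-1/2})
+O_P\Big(2^{-J(s+t)}+\ell^{9}\,\frac{2^{j_0d/2}+2^{J(d/2-t)}}{n\eps}\Big).
\]
\end{proposition}

\subsubsection{Main result: One private predictor is efficient for every target}

\begin{theorem}\label{thm:efficient}
Let Assumption~\ref{asm} hold, let $\eps=\eps_0n^{-a}$, and suppose that $(1-a)\rho>1/2$. With the
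default tuning, the plug-in estimates $\theta_Q(\hat\gamma)$ are efficient for every target, and
$\hat V_Q-V^*=o_P(1)$. In particular,
\[
\sqrt{n/\hat V_Q}\;\{\theta_Q(\hat\gamma)-\theta_Q(\gamma_0)\}\rightsquigarrow\mathcal N(0,1),
\]
uniformly over admissible pairs with $V^*$ bounded away from zero.

If $a=0$, the condition is equivalent to $s+t>d/2$. In that case one tuning, which depends only
on $(n,d,\eps)$, gives these conclusions for all such $s,t>0$.
\end{theorem}

The three terms in \eqref{eq:rho} have separate origins. The first is the noise needed to
protect a single mean. The second arises because a predictor with more than $n\eps$ cells is
dominated by privacy noise. The third balances the approximation bias $2^{-J(s+t)}$ against the
noise $2^{J(d/2-t)}/(n\eps)$ that accumulates across cells.

\begin{remark}[Sampled targets]
Suppose that $Q$ is a probability distribution known only through $n_q$ independent draws. Since
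$\|\hat\gamma-\gamma_0\|_\infty=o_P(1)$, averaging $\hat\gamma$ over these draws adds the centered
sample mean of $\gamma_0$, plus $o_P(n_q^{-1/2})$. This contributes the usual variance
$\operatorname{Var}_Q(\gamma_0)/n_q$.
\end{remark}

\section{The threshold is sharp}\label{sec:lower}

\subsection{No private release does better}

We now let the curator release any private output $Z$. The analyst may apply any function to
$Z$ and $Q$, and is even given the source covariates $\mathbf X=(X_1,\dots,X_n)$.

\begin{theorem}\label{thm:lower}
Let $\ginit=0$, $\eps=\eps_0n^{-a}$ and $\delta\le1/n$, and suppose that $(1-a)\rho<1/2$. There is
$\kappa>0$ such that the following holds for all large $n$. For every $(\eps,\delta)$-private
release $Z$ computed without knowledge of the target, and every estimate
$\hat\theta=\hat\theta(Z,Q,\mathbf X)$, some admissible pair $(P,Q)$, with $Q$ a probability
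distribution, satisfies
\[
\Pr\big(|\hat\theta-\theta_Q(\gamma_0)|\ge n^{-1/2+\kappa}\big)\ge1/3 .
\]
If $a>1/2$ or $s+t<d/2$, this remains true when the release may depend on $Q$. If $s+t<d/2$, it
remains true without any privacy constraint.
\end{theorem}

The last assertion adapts the construction of Robins et al.\ (2009) to a known target. The new
part is the range in which both $a\le1/2$ and $s+t\ge d/2$. There we give the regression function
a random sign in each of many cells, and we tilt the target either along these signs or against
them. The source density carries additional perturbations that are too small for the curator to
learn, and these hide the tilt. Each cell then contributes a \emph{product} of two small
quantities to the analyst's information. One measures what a private release reveals about the
sign, and the other measures what the target reveals about it.

\subsection{Robustness has a price under strong privacy}

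The obstruction just described disappears when the curator knows the target.

\begin{theorem}\label{thm:aware}
Let Assumption~\ref{asm} hold, let $\eps=\eps_0n^{-a}$, and suppose that $a<1/2$ and $s+t>d/2$. For
each $Q$ there is an $\eps$-private estimate $\hat\theta_Q$, computed from the data and $Q$, such
that these estimates are efficient in the sense of Definition~\ref{def:eff}.
\end{theorem}

Each of these estimates spends the whole budget on one target. Suppose that $s+t>d/2$ and
\[
1-\frac1{2\rho}<a<\frac12 .
\]
Then every individual target can be estimated privately and efficiently, yet no single private
release serves all targets even at the root-$n$ rate. This range of $a$ is nonempty exactly when
$t<d/2$ or $s+t<d$.

\section{Conclusion}\label{sec:conclusion}

In H\"older models with bounded outcomes and a covariate density bounded above and below, we have
located the threshold at which one private release stops being efficient for all targets. At a
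fixed privacy level, neither privacy nor robustness changes the smoothness threshold or the
asymptotic variance. With a shrinking budget the threshold is $(1-a)\rho=1/2$, and it is attained
by a plug-in predictor.

The guarantees are asymptotic. The procedure loses several logarithmic factors, which we have
not tried to optimize, and we make no claim about its performance at moderate sample sizes. The
equality cases, and the minimax rate below the threshold, remain open. Our construction also
relies on nested local polynomial spaces. Finding the corresponding threshold for an arbitrary
kernel, such as one built from a pre-trained embedding, is a natural next step.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''.
\emph{Annals of Statistics} 31, 1033--1053.
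\item Boedihardjo, M., Strohmer, T. and Vershynin, R. (2024). Private measures, random walks, and
synthetic data. \emph{Probability Theory and Related Fields} 189.
\item Bruns-Smith, D., Xie, Z. and Feller, A. (2025). Ridge boosting is both robust and efficient.
\emph{NeurIPS}. arXiv:2510.22083.
\item Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024). Optimal federated learning for
nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint.
\item Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in
private data analysis. \emph{TCC}.
\item Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of
estimating correlations. \emph{STOC}.
\item Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and
functional data. \emph{Journal of Machine Learning Research} 14.
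\item Hay, M., Rastogi, V., Miklau, G. and Suciu, D. (2010). Boosting the accuracy of differentially
private histograms through consistency. \emph{Proceedings of the VLDB Endowment} 3.
\item H\'ebert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration:
Calibration for the (computationally-identifiable) masses. \emph{ICML}.
\item Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals.
\emph{ITCS}.
\item Kim, M. P., Ghorbani, A. and Zou, J. (2019). Multiaccuracy: Black-box post-processing for
fairness in classification. \emph{AIES}.
\item Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal
adaptability: Target-independent inference that competes with propensity scoring. \emph{PNAS} 119.
\item Kormos, M. and van der Vaart, A. (2026). Private rate-double-robust inference.
arXiv:2606.20427.
\item Lebeda, C., Even, M., Bellet, A. and Josse, J. (2025). Model agnostic differentially private
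causal inference. Preprint.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient
empirical higher order influence function estimators. arXiv:1705.07577.
\item McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K. and Vadhan, S. (2010). The
limits of two-party differential privacy. \emph{FOCS}.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators.
\emph{Econometrica} 62, 1349--1382.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for
semiparametric estimation. arXiv:1801.09138.
\item Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private
data analysis. \emph{STOC}.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence
functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
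\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax
rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
\item Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates.
\emph{STOC}.
\item Widrow, B. and Hoff, M. E. (1960). Adaptive switching circuits. \emph{IRE WESCON Convention
Record}.
\end{list}}

\appendix
\section{Proofs of Theoretical Results}

\subsection{Notation}

Constants $C$ depend only on $d,s,t,r,C_0$ and $\eps_0$, and $n$ is large. ``With high
probability'' means with probability $1-o(1)$, uniformly over the model. We write $P(c)$ for the
source probability of a cell, and we put $\bar d=\max(d,s+d/2)$, so that
$\rho=\min\{1,(s+t)/\bar d\}$. We often use that $\ell^{C}2^{-\kappa\sqrt{\log n}}\to0$ for every
$\kappa>0$.

Let $G_c=\E_P[\phi_c\phi_c^\top\mid X\in c]$. After $c$ is rescaled to the unit cube, the
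conditional density of $X$ is at least $C_0^{-2}$. Hence $C^{-1}I\preceq G_c\preceq I$. On a
level-$j$ cell $c$,
\[
\Pi_jh=\phi_c^\top G_c^{-1}\E_P[\phi_ch\mid X\in c],
\]
and therefore $\|\Pi_jh\|_\infty\le C\|h\|_\infty$. Let $\bar\Pi$ be the $L_2(P)$ projection onto
functions that are constant on level-$j_0$ cells. Taylor's theorem in each cell gives
\begin{equation}\label{eq:approx}
\|(I-\Pi_j)(\ginit-\gamma_0)\|_\infty\le C2^{-js},\quad
\|(I-\Pi_j)\alpha\|_\infty\le C2^{-jt},\quad
\|(I-\bar\Pi)\alpha\|_\infty\le C2^{-j_0\min(t,1)}.
\end{equation}

All residuals used by the procedure lie in $[-3,3]$. Since $I-\phi_c\phi_c^\top$ has operator norm
at most one, each update increases $\|\beta\|_2$ by at most $3$. Thus, for every dataset,
\begin{equation}\label{eq:beta}
\|\beta_{kc}\|_2\le3L .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:expansion}}

\begin{lemma}[Each step is a noisy projection]\label{lem:step}
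For $j_0\le j\le J$ we can write
\[
f_j-f_{j+1}=\Pi_j(\gamma_0-[f_{j+1}])+\nu_j+\eta_j ,
\]
where, for every deterministic $h\in L_2(P)$,
\begin{equation}\label{eq:weak}
\big(\E\langle h,\nu_j\rangle^2\big)^{1/2}\le C\ell^8\|h\|\Big(\frac1{\sqrt n}+\frac{\sqrt{K_j}}{n\eps}\Big).
\end{equation}
Moreover, with high probability, for all $j$ simultaneously,
\begin{equation}\label{eq:sup}
\|\nu_j\|_\infty\le C\ell^8\Big(\sqrt{\frac{K_j}n}+\frac{K_j}{n\eps}\Big),\qquad
\|\eta_j\|_\infty\le n^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:levels}, $M_j\ge n/(CK_j\ell^5)$. Let $\mathcal G$ be generated by the earlier steps
and by the level-$j$ cell memberships of the records in batch $j$. Given $\mathcal G$, these
records are independent, and a record in $c$ has law $P(\cdot\mid X\in c)$. The vectors
$\beta_{kc}$ are therefore conditionally independent over $k$ and $c$. Define
\[
\nu_j=\sum_c\phi_c^\top\big(\tilde\beta_c-\E[\tilde\beta_c\mid\mathcal G]\big),
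\]
and let $\eta_j$ be the remaining term.

Put $h_c=\E_P[h\phi_c]$. By Cauchy--Schwarz, $\|h_c\|_2^2\le P(c)\,\E_P[h^2\mathbf 1_c]$, so that
$\sum_c\|h_c\|_2^2\le C_0\|h\|^2/K_j$. Conditional independence and \eqref{eq:beta} give
\[
\E\langle h,\nu_j\rangle^2\le\frac{C\|h\|^2}{K_j}\Big(\frac{L^2}{M_j}+\frac{L^2}{M_j^2\eps^2}\Big),
\]
which implies \eqref{eq:weak}. There are at most $Cn$ coefficients over all levels. Hoeffding's
inequality, the Laplace tail and a union bound show that, with high probability,
$\|\nu_j\|_\infty\le CL\{\sqrt{\ell/M_j}+\ell/(M_j\eps)\}$ for all $j$. This implies the first bound
in \eqref{eq:sup}.

The number of records of a given group in a given cell is binomial with mean at least
$\ell^3/C_0$. By Chernoff's bound and a union bound, all these numbers are at least $L=\ell^2$ with
high probability. On this event put
$\beta_c^*=G_c^{-1}\E_P[\phi_c(\gamma_0-[f_{j+1}])\mid X\in c]$, which has norm at most $C$. Each
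update uses a new record, so it maps the conditional mean $\mu$ of $\beta$ to
$\mu+G_c(\beta_c^*-\mu)$. Hence
\[
\E[\beta_{kc}\mid\mathcal G]=\beta_c^*-(I-G_c)^L\beta_c^* .
\]
On $c$ we have $\phi_c^\top\beta_c^*=\Pi_j(\gamma_0-[f_{j+1}])$. It follows that
$\|\eta_j\|_\infty\le Ce^{-L/C}\le n^{-2}$.
\end{proof}

\paragraph{The boosting steps.} Let $\mathcal E$ be the event \eqref{eq:sup}. Put
$e_j=f_j-\gamma_0$ and $w_j=\nu_j+\eta_j$. We claim that on $\mathcal E$, for $j_0\le j\le J$,
\begin{equation}\label{eq:recursion}
e_j=(I-\Pi_J)e_{J+1}+\sum_{i=j+1}^J(I-\Pi_{i-1})w_i+w_j,\qquad
\|e_j\|_\infty\le u_n:=C2^{-Js}+C\ell^82^{-\sqrt{\log n}/2}.
\end{equation}
We use downward induction. Whenever $\|f_{j+1}\|_\infty\le2$, clipping is inactive and
Lemma~\ref{lem:step} gives $e_j=(I-\Pi_j)e_{j+1}+w_j$. This applies to $j=J$ because
$|\ginit|\le1$. Since the spaces are nested, $(I-\Pi_j)(I-\Pi_i)=I-\Pi_i$ for $i\ge j$, which gives
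the identity in \eqref{eq:recursion}. The bound follows from that identity, \eqref{eq:approx},
$\|\Pi_ih\|_\infty\le C\|h\|_\infty$, and summing \eqref{eq:sup} as a geometric series using
\eqref{eq:levels}. As $u_n\to0$, we get $\|f_j\|_\infty\le2$, and the induction continues.

\paragraph{The final step.} Bernstein's inequality and \eqref{eq:levels} show that, with high
probability,
\begin{equation}\label{eq:counts}
\max_c\Big|\frac{N_c}{n'P(c)}-1\Big|\le C\sqrt{\ell K_{j_0}/n}\le1/\ell .
\end{equation}
In particular $N_c\ge N_*$ for all $c$. On this event and $\mathcal E$,
\begin{equation}\label{eq:final}
\hat\gamma-\gamma_0=(I-\bar\Pi)e_{j_0}+\bar\nu+\bar\zeta .
\end{equation}
Here $\bar\zeta$ is the Laplace noise of the final step. On each cell, $\bar\nu$ is the average,
over the main-batch records in that cell, of $W_i=U_i-\{(I-\bar\Pi)e_{j_0}\}(X_i)$. Given the
boosting steps and the cell memberships, the $W_i$ are independent, centered and bounded by $C$.
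Thus, with high probability,
\begin{equation}\label{eq:finalsup}
\|\bar\nu\|_\infty\le C\sqrt{\ell K_{j_0}/n},\qquad
\|\bar\zeta\|_\infty\le C\ell^2K_{j_0}/(n\eps).
\end{equation}
Together with \eqref{eq:recursion} and \eqref{eq:levels}, this proves
$\|\hat\gamma-\gamma_0\|_\infty=o_P(1)$.

We now pair each term of \eqref{eq:final} with $\alpha$. The range of $\bar\Pi$ lies in $V_{j_0}$,
so \eqref{eq:recursion} gives
\begin{equation}\label{eq:pair}
\langle\alpha,(I-\bar\Pi)e_{j_0}\rangle
=\langle(I-\Pi_J)\alpha,(I-\Pi_J)e_{J+1}\rangle
+\sum_{i=j_0+1}^J\langle(I-\Pi_{i-1})\alpha,w_i\rangle
+\langle(I-\bar\Pi)\alpha,w_{j_0}\rangle .
\end{equation}
By \eqref{eq:approx}, the first term is at most $C2^{-J(s+t)}$ in absolute value. The $\eta_i$
contribute at most $C\ell n^{-2}$. The functions paired with the $\nu_i$ are deterministic, so by
\eqref{eq:weak} and \eqref{eq:approx} the $\nu_i$ contribute
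\[
O_P\Big(\frac{\ell^8\,2^{-j_0\min(t,1)}}{\sqrt n}
+\frac{\ell^8}{n\eps}\Big\{2^{j_0d/2}+\sum_{i=j_0+1}^J2^{i(d/2-t)}\Big\}\Big).
\]
The first part is $o_P(n^{-1/2})$ because $j_0\ge\sqrt{\log n}$. The sum is at most
$C\ell\max\{1,2^{J(d/2-t)}\}$, so the second part is within the stated bound.

Next, $|Q(c)|\le C/K_{j_0}$. Hence $\langle\alpha,\bar\zeta\rangle$ is centered with variance at most
$C\ell^2K_{j_0}/(n\eps)^2$, which is also within the bound.

Finally, let $\bar\alpha=\bar\Pi\alpha$ and let $c_i$ be the cell of $X_i$. Then
\[
\langle\alpha,\bar\nu\rangle=\frac1{n'}\sum_{i\in\text{main}}\frac{n'P(c_i)}{N_{c_i}}\,\bar\alpha(X_i)W_i .
\]
By \eqref{eq:counts} and the conditional independence of the $W_i$, replacing each ratio by one
costs $O_P(\ell^{-1}n^{-1/2})$. Given the boosting steps, the differences
$\bar\alpha(X_i)W_i-\alpha(X_i)U_i$ are independent, centered, and bounded on $\mathcal E$ by
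$C(u_n+2^{-j_0\min(t,1)})=o(1)$. Their average is therefore $o_P(n^{-1/2})$. The averages of
$\alpha(X_i)U_i$ over the main batch and over all records differ by a centered variable with
variance $(1/n'-1/n)V^*=o(1/n)$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:private}}

\paragraph{Privacy.} Each record enters at most one step directly, and it affects other steps only
through the noisy output of that step. It therefore suffices to show that each step is
$\eps$-private given the earlier outputs. The Laplace mechanism is $\eps$-private when its scale is
at least the $\ell_1$ sensitivity divided by $\eps$ (Dwork et al., 2006), so we bound the
sensitivities.

In a boosting step, replacing one record changes $\beta_{kc}$ for one group and at most two cells.
By \eqref{eq:beta}, the sensitivity is at most $2\cdot\sqrt D\cdot6L/M_j$. In the final step, adding a
record to a cell changes $S_c/\max(N_c,N_*)$ by at most $3/N_*$ if $N_c<N_*$, and by at most
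$6/(N_c+1)$ otherwise. A replacement is a removal followed by an addition, so the sensitivity is at
most $12/N_*$. For the variance table it is at most $2+18=20$.

\paragraph{Multiaccuracy.} The events used in \eqref{eq:sup} and
\eqref{eq:counts}--\eqref{eq:pair} do not depend on $\alpha$. On them, \eqref{eq:approx} gives
\[
\mathrm{MAE}(\hat\gamma)\le C\Big(2^{-J(s+t)}+\sum_{i=j_0+1}^J2^{-it}\|w_i\|_\infty
+\|w_{j_0}\|_\infty+\|\bar\nu\|_\infty+\|\bar\ze\ta\|_\infty\Big).
\]
For fixed $\eps$ we have $\|w_i\|_\infty\le C\ell^8\sqrt{K_i/n}$. Since $1\le K_i\le n$, we also have
$2^{-it}\sqrt{K_i/n}\le n^{-\min(t/d,1/2)}$. The last three terms are at most $n^{-1/2+o(1)}$, because
$K_{j_0}=n^{o(1)}$. The first term is $n^{-(s+t)/\bar d+o(1)}$, and $s+t>d/2$ implies
$(s+t)/\bar d>1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:efficient}}

The hypothesis implies $a<1/2$. The default tuning gives $2^J=(n\eps)^{1/\bar d}n^{o(1)}$ and
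$2^{j_0}=n^{o(1)}$, so $j_0\le J$ and Proposition~\ref{prop:expansion} applies. The constraint
$2^{J(s+d/2)}\le n\eps$ gives $2^{J(d/2-t)}/(n\eps)\le2^{-J(s+t)}$. The $O_P$ term in the proposition
therefore has order at most
\[
n^{o(1)}\big\{(n\eps)^{-(s+t)/\bar d}+(n\eps)^{-1}\big\}=n^{-(1-a)\rho+o(1)}=o(n^{-1/2}).
\]
This proves efficiency.

For the variance, condition on the boosting steps. Bernstein's inequality, the Laplace tail and
\eqref{eq:levels} show that, uniformly over level-$j_0$ cells,
\[
\frac{\tilde N_c}{mP(c)}=1+o_P(1),\qquad
\frac{\tilde T_c}{mP(c)}=\E_P[R^2\mid X\in c]+o_P(1),\qquad R=Y-[f_{j_0}](X).
\]
On $c$ we have $\bar\alpha=Q(c)/P(c)$, so $\hat V_Q=\E_P[\bar\alpha(X)^2R^2]+o_P(1)$. By
\eqref{eq:approx} and \eqref{eq:recursion}, this equals $V^*+o_P(1)$. The variables $\alpha(X_i)U_i$ are
uniformly bounded, so the Berry--Esseen theorem gives the uniform normal limit.

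Let $a=0$. The inequality $\rho>1/2$ means that $s+t>d/2$ and $2s+4t>d$, and the first condition
implies the second. Replace $s$ and $t$ by $\min(s,d/2)$ and $\min(t,d/2)$, enlarging $C_0$ if
necessary. Their sum still exceeds $d/2$. We may then take $r=\lceil d/2\rceil$, and the constraint
$2^{J(s+d/2)}\le n\eps$ follows from \eqref{eq:levels}. This tuning depends only on $(n,d,\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Two lemmas}

Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Total variation distance is at most $H$. The
first lemma is a Hellinger form of a bound of Karwa and Vadhan (2018).

\begin{lemma}\label{lem:dp}
Suppose that two product distributions on datasets differ in at most $N$ records, each by at most
$\Delta$ in total variation. Let $\mu,\mu'$ be the resulting laws of an $(\eps,\delta)$-private release,
and put $u=N\Delta(e^\eps-1)$. Then $H^2(\mu,\mu')\le4u^2+12N\Delta\delta$.
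\end{lemma}

\begin{proof}
Since $H^2\le2$, we may assume $u\le1$. Fix an event $S$, and change the laws of the records one at a
time. Let $F(x)$ be the probability of $Z\in S$ when the record being changed equals $x$ and the
others are integrated out. Privacy gives $\sup F-\inf F\le(e^\eps-1)\inf F+\delta$. One change
therefore raises $\Pr(Z\in S)$ from a value $v$ to at most $\{1+\Delta(e^\eps-1)\}v+\Delta\delta$. After
$N$ changes,
\[
\mu'(S)\le e^u\{\mu(S)+N\Delta\delta\}\le(1+2u)\mu(S)+3N\Delta\delta .
\]
Let $f,f'$ be densities of $\mu,\mu'$, and put $g=\{f'-(1+2u)f\}_+$. Then $\int g\le3N\Delta\delta$ and
$\sqrt{f'}\le(1+u)\sqrt f+\sqrt g$. Hence $\int(\sqrt{f'}-\sqrt f)_+^2\le2u^2+6N\Delta\delta$. Exchange
$\mu$ and $\mu'$, and add the two bounds.
\end{proof}

The second lemma is an elementary strong data-processing inequality for mutual information.

\begin{lemma}\label{lem:product}
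Let $\sigma$ be a uniform random sign, and let $W,W'$ be conditionally independent given $\sigma$. Put
$\Gamma=\E\{\E[\sigma\mid W]^2\}$ and $\Gamma'=\E\{\E[\sigma\mid W']^2\}$. Then $I(W;W')\le\Gamma\Gamma'$.
Moreover, $\Gamma$ is at most $1$, and at most the squared Hellinger distance between the laws of $W$
given $\sigma=1$ and given $\sigma=-1$.
\end{lemma}

\begin{proof}
Put $g(W)=\E[\sigma\mid W]$ and $g'(W')=\E[\sigma\mid W']$. Given $\sigma$, the law of $W$ has density
$1+\sigma g$ with respect to its marginal law, and likewise for $W'$. Averaging over $\sigma$, the joint
law has density $1+gg'$ with respect to the product of the marginals. The Kullback--Leibler divergence
is at most the chi-squared divergence, which equals $\Gamma\Gamma'$. If $f_\pm$ are the conditional
densities of $W$, then
\[
\Gamma=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2 . \qedhere
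\]
\end{proof}

\subsubsection{Reduction to testing}

We take $Y\in\{-1,1\}$, so that $(p,\gamma_0)$ determines $P$. In each case we construct two priors on
admissible pairs, labelled $+$ and $-$, with the following properties for some $\kappa>0$.
\begin{itemize}
\item[(a)] With probability $1-o(1)$, the estimand is at least $n^{-1/2+\kappa}/C$ under one prior and at
most $-n^{-1/2+\kappa}/C$ under the other.
\item[(b)] The two laws of $(Z,Q,\mathbf X)$ are $o(1)$ apart in total variation, uniformly over releases.
\end{itemize}
By (b), any estimate fails to have the correct sign with probability at least $1/2-o(1)$ under one of the
priors. By (a), the theorem then follows with $\kappa/2$ in place of $\kappa$.

Fix a smooth function $\psi\not\equiv0$, compactly supported in the open unit cube, with $|\psi|\le1$, that
is odd under $x_1\mapsto1-x_1$. Put $I_\psi=\int\psi^2$. At a level with $K$ cells, let $\psi_c$ be $\psi$
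rescaled to $c$, and write $\Psi_v=\sum_cv_c\psi_c$ for $v\in\mathbb R^K$.

The derivatives of $\psi/(1+z\psi)$ of any fixed order are bounded uniformly over $|z|\le1/2$. By scaling and
disjointness of supports, there is a constant $c_1\in(0,1/4]$ with the following property. For all
$\omega\in\{-1,1\}^K$, $z\in[-\frac12,\frac12]^K$, $0\le b\le c_1K^{-s/d}$ and $0\le A\le c_1K^{-t/d}$,
\begin{equation}\label{eq:bumps}
\frac{b\Psi_\omega}{1+\Psi_z}\in\mathcal C^s,\qquad 1\pm\frac{A\Psi_\omega}{1+\Psi_z}\in\mathcal C^t .
\end{equation}
The function $1+\Psi_z$ is a density with values in $[\frac12,\frac32]$, and it gives mass $1/K$ to every
cell. In Cases 2 and 3, $\omega$ is uniform on $\{-1,1\}^K$ and
\begin{equation}\label{eq:amplitudes}
b=c_1K^{-s/d},\qquad A=n^{-1/2+\kappa}/b .
\end{equation}

\subsubsection{Case 1: $a>1/2$}

Let $X$ and $Q$ be uniform, and let $\gamma_0\equiv\pm\Delta$, where $\Delta=n^{-1/2+\kappa}$ and
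$0<\kappa<\min(a-\frac12,\frac12)$. Property (a) is immediate. Given $\mathbf X$, Lemma~\ref{lem:dp} with $N=n$
bounds the squared Hellinger distance by $C(n\Delta\eps)^2+12\Delta=o(1)$. This gives (b). The target is fixed,
so the release may depend on it.

\subsubsection{Case 2: $s+t<d/2$}

Let $Q$ be uniform and $K\asymp n^{1+4\kappa}$. For small $\kappa$, \eqref{eq:amplitudes} gives
$A\le c_1K^{-t/d}$. Under prior $\pm$, let
\[
p=1\pm A\Psi_\omega,\qquad\gamma_0=b\Psi_\omega/p .
\]
Then $\alpha=1\mp A\Psi_\omega/p$, so the pair is admissible by \eqref{eq:bumps}. Since $\psi$ is odd,
\[
\theta_Q(\gamma_0)=\mp Ab\int\frac{\psi^2}{1-A^2\psi^2},
\]
which gives (a).

The cell memberships have the same law under both priors, and given them the cells are independent. The $N$
records in a cell have density
\[
f_\pm=\E_{\omega_c}\prod_{i=1}^N\{1+\omega_c\psi_c(x_i)(\pm A+y_ib)\}
\]
with respect to the uniform distribution. Expanding the product gives $3^N$ monomials in $(A,b)$. Only those of
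even total degree survive the expectation, and only those that are odd in $A$ contribute to $f_+-f_-$. Each
remaining monomial contains a factor $Ab$. Thus $f_+=f_-$ if $N\le1$, and in general
$|f_+-f_-|\le2\cdot3^NAb$. Also $f_\pm\ge2^{-N}$.

Squared Hellinger distance is subadditive over products. With $N\sim\mathrm{Bin}(n,1/K)$, the two laws of the
entire dataset therefore satisfy
\[
H^2\le2K(Ab)^2\,\E\big[18^N\mathbf 1\{N\ge2\}\big]
\le2K(Ab)^2\sum_{k\ge2}\frac{(18n/K)^k}{k!}\le\frac{C(Ab)^2n^2}{K}\le Cn^{-2\kappa}.
\]
This gives (b). The target is fixed, and privacy was not used.

\subsubsection{Case 3: $a\le1/2$ and $s+t\ge d/2$}

Here $\rho\ge1/2$. The hypothesis $(1-a)\rho<1/2$ therefore forces $a>0$ and $\rho<1$, so that
$\rho=(s+t)/\bar d$. Choose
\[
K\asymp(n\eps)^{d/\bar d}\,n^{2\kappa}.
\]
For small $\kappa$ we have $K\le n$, because $a>0$. We also have $A\le c_1K^{-t/d}$, because
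$K^{-(s+t)/d}\asymp n^{-(1-a)\rho-2\kappa(s+t)/d}$ is of larger order than $n^{-1/2+\kappa}$.

\paragraph{The priors.} Put $\tau=\frac14\sqrt{K/n}\le\frac14$. Independently of $\omega$ and of each other, draw
the $z_c$ from the density $\lambda(z)=\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. Under prior $\pm$, let
\[
p=1+\Psi_z,\qquad\gamma_0=b\Psi_\omega,\qquad dQ=(1+\Psi_\xi)\,dx,\qquad\xi=z\pm A\omega .
\]
Then $Q$ is a probability distribution and $\alpha=1\pm A\Psi_\omega/(1+\Psi_z)$, so the pair is admissible by
\eqref{eq:bumps}. The estimand is
\[
\theta_Q(\gamma_0)=\pm AbI_\psi+\frac{bI_\psi}K\sum_c\omega_cz_c .
\]
The second term is centered, with standard deviation at most $\tau/\sqrt K\le n^{-1/2}=o(Ab)$. This gives (a).

\paragraph{Reduction to mutual information.} Knowing $Q$ is equivalent to knowing $\xi$. The law of
$(\mathbf X,Z)$ is the same under both priors, because the release does not depend on the target. The law of
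$(\mathbf X,\xi)$ is also the same, because $\omega$ is symmetric and independent of $(z,\mathbf X)$.

Let $\mathbb P_0$ be the law that has these two marginals and makes $Z$ and $\xi$ conditionally independent given
$\mathbf X$. Under either prior, the Kullback--Leibler divergence of the law of $(\mathbf X,Z,\xi)$ from
$\mathbb P_0$ equals $I(Z;\xi\mid\mathbf X)$. By Pinsker's inequality and the triangle inequality, (b) follows if
this information tends to zero under each prior.

Given $\mathbf X$, the $z_c$ are independent, because the likelihood of $\mathbf X$ factorizes over cells. They are
also independent of $(\omega,Z)$, because the outcomes depend only on $(\mathbf X,\omega)$. In particular, the $\xi_c$
are conditionally independent. Order the cells, and let $\omega_{-c}$ and $z_{-c}$ omit coordinate $c$. The chain
rule and data processing give
\[
I(Z;\xi\mid\mathbf X)=\sum_cI(Z,\xi_{<c};\xi_c\mid\mathbf X)
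\le\sum_cI(Z,\omega_{-c},z_{-c};\xi_c\mid\mathbf X)
=\sum_cI(Z,\omega_{-c};\xi_c\mid\mathbf X).
\]
Given $\mathbf X$, the sign $\omega_c$ is uniform, and $(Z,\omega_{-c})$ and $\xi_c$ are independent given $\omega_c$.
Lemma~\ref{lem:product} yields
\begin{equation}\label{eq:info}
I(Z;\xi\mid\mathbf X)\le\sum_c\E[\Gamma_c\Gamma_c'],
\end{equation}
where
\[
\Gamma_c=\E\big\{\E[\omega_c\mid\mathbf X,Z,\omega_{-c}]^2\,\big|\,\mathbf X\big\},\qquad
\Gamma_c'=\E\big\{\E[\omega_c\mid\mathbf X,\xi_c]^2\,\big|\,\mathbf X\big\}.
\]

\paragraph{What the release reveals.} Let $n_c$ be the number of records in $c$. Given $(\mathbf X,\omega_{-c})$,
flipping $\omega_c$ changes the laws of $n_c$ independent outcomes, each by at most $b$ in total variation. By
Lemmas~\ref{lem:dp} and~\ref{lem:product},
\begin{equation}\label{eq:gamma1}
\Gamma_c\le C(n_cb\eps)^2+12n_cb\delta .
\end{equation}

\paragraph{What the target reveals.} Condition on the cell memberships, which are independent of $(z,\omega)$.
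Covariates outside $c$ are then independent of $(\omega_c,z_c)$ and of the covariates in $c$. The variable $z_c$ and the
rescaled covariates $x=(x_1,\dots,x_{n_c})$ in $c$ have joint density
\[
f(z,x)=\lambda(z)\prod_{i=1}^{n_c}\{1+z\psi(x_i)\},
\]
taken to be zero for $|z|>\tau$. The two conditional densities of $(\xi_c,x)$ given $\omega_c$ are the translates
$f(\cdot-A,x)$ and $f(\cdot+A,x)$. The function $\sqrt f$ is absolutely continuous in $z$ on the whole line. By
Cauchy--Schwarz, the squared Hellinger distance between the translates is at most
\[
(2A)^2\iint(\partial_z\sqrt f)^2
=A^2\Big(\int\frac{(\lambda')^2}{\lambda}+n_c\,\E_{z\sim\lambda}\int\frac{\psi^2}{1+z\psi}\Big)
\le A^2\Big(\frac{\pi^2}{\tau^2}+2n_c\Big).
\]
The cross terms vanish because $\int\psi=0$. Lemma~\ref{lem:product} now gives
\begin{equation}\label{eq:gamma2}
\E[\Gamma_c'\mid n_c]\le\min\{1,\ CA^2(n/K+n_c)\}.
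\end{equation}

\paragraph{Combining the bounds.} The count $n_c$ is binomial with mean $n/K\ge1$, so $\E n_c^k\le C(n/K)^k$ for
$k\le3$. Substituting \eqref{eq:gamma1} and \eqref{eq:gamma2} into \eqref{eq:info} gives
\[
I(Z;\xi\mid\mathbf X)\le C\,\frac{(n\eps b)^2}K\,\min\Big\{1,\frac{nA^2}K\Big\}+12nb\delta .
\]
The last term is at most $12b=o(1)$. If $\bar d=s+d/2$, the first term is at most
\[
C(n\eps)^2K^{-2\bar d/d}\le Cn^{-4\kappa}.
\]
If $\bar d=d$, it is at most
\[
C(n\eps/K)^2\,n(Ab)^2\le Cn^{-4\kappa}n^{2\kappa}.
\]
In both cases it tends to zero. This proves (b) and completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:aware}}

Run the first two steps of the procedure without noise. Take $j_0=J$, where $J$ is the largest integer with
$K_J\le n2^{-\sqrt{\log n}}$, so that $K_J=n^{1-o(1)}$. Do not release $\hat\gamma$. Release instead
\[
\hat\theta_Q=\theta_Q([\hat\gamma])+\Lap\Big(\frac{8\max_c|Q|(c)}{\eps}\Big),
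\]
where the maximum is over level-$J$ cells and $|Q|$ is the total variation measure of $Q$.

Only one level is used, so the restriction of $\hat\gamma$ to a cell depends only on the records in that cell and their
indices. Replacing one record therefore changes $[\hat\gamma]$ on at most two cells, by at most $4$ on each. The
sensitivity of $\theta_Q([\hat\gamma])$ is at most $8\max_c|Q|(c)$, and $\hat\theta_Q$ is $\eps$-private.

Apply Proposition~\ref{prop:expansion} in its noiseless form. Since $\|\hat\gamma-\gamma_0\|_\infty=o_P(1)$, the clipping
is inactive with high probability. The bias term is $2^{-J(s+t)}=n^{-(s+t)/d+o(1)}=o(n^{-1/2})$. Finally,
$|Q|(c)\le C_0^2/K_J$, so the added noise has scale at most $n^{a-1+o(1)}=o(n^{-1/2})$. \qed

\end{document}
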